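# LIMIT LAWS AND CONFIDENCE INTERVALS IN THE RANDOM-DESIGN MODEL WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the Nadaraya-Watson estimate when errors depend on predictors and on latent variables which together form a multivariate linear process. Each coordinate has short or regularly varying long memory, and infinitely many coefficient matrices are invertible. The error function grows at most polynomially. The innovations have a characteristic function with power decay and enough moments (four suffice for quadratic growth). For every polynomially small bandwidth $b$ with $nb^d\to\infty$, we find the exact order of the stochastic error and all its limit laws. Each is the sum of a normal variable and an independent linear combination of finitely many explicit Wiener-Itô integrals, and every such law occurs. This removes the restrictions on ranks, memory exponents and borderline bandwidths in the limit theorems of Mielniczuk and Wu (2004). We also address their open problem of inference. Suppose the model is smooth, the bandwidth is regularly varying, the bias does not dominate, and the relative sizes of the error terms converge. Then one confidence interval has asymptotically exact level in all these regimes, with no estimate of the memory or the rate.

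*Key words and phrases.* Kernel regression estimators, linear process, long-range dependence, multiple Wiener-Itô integral, self-normalization, subsampling.

## 1. Introduction

Let $(Y_t,X_t)$ be a stationary sequence in $\mathbb R\times\mathbb R^d$, and suppose that $g(x)=\mathbb E(Y_1|X_1=x)$ is to be estimated by a kernel method. As in Cheng and Robinson (1994), the errors may depend on the predictors and on latent variables $Z_t\in\mathbb R^{d'}$:
$$Y_t=g(X_t)+G(Z_t,X_t),\qquad \mathbb E(G(Z_t,X_t)|X_t)=0.\tag{1}$$
Put $D=d'+d$ and assume that
$$W_t=(Z_t,X_t)=\sum_{i\ge0}A_i\xi_{t-i},\qquad A_i=\operatorname{diag}(a_{1,i},\dots,a_{D,i}),\tag{2}$$
where the $\xi_t\in\mathbb R^D$ are i.i.d. with mean zero and covariance matrix $\Gamma$. The coordinates of $\xi_t$ may be dependent. A coordinate of $W_t$ is long-range dependent (LRD) if its coefficients decay like $i^{-\beta_j}$ with $1/2<\beta_j<1$.

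For i.i.d. predictors independent of the latent variables, Csörgő and Mielniczuk (1999, 2000) established a smoothing dichotomy, including non-Gaussian and borderline limits. Mielniczuk and Wu (2004), cited below as MW, treated (1)–(2) with $d=d'=1$ and obtained normal limits. Kulik and Lorek (2011) gave conditions for the usual $(nb)^{1/2}$ limit for other error processes, independent of the predictors.

The representation in MW keeps only the linear part of the long memory. Consequently their theorems cover selected values of two ranks $(l_1,l_2)$, omit borderline bandwidths, and need restrictions such as $\beta_Z<2\beta_X-1/2$. They also leave multivariate predictors and inference open.

Here we expand the estimate to all relevant orders. Under conditions $\mathcal C_1$–$\mathcal C_4$ below and a moment condition, Theorem 1 gives the rate and the limit laws for all ranks, memory exponents and dimensions. Proposition 2 shows that each of these laws occurs, and Example 2 shows that the limit can be non-Gaussian when the restriction above fails. Under further regularity, Theorem 2 centers the estimate at $g$ and Theorem 3 gives a confidence interval that does not require knowledge of the regime.

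The expansion is of the type introduced by Ho and Hsing (1996, 1997), and its remainder is bounded by the projection method of Wu (2003). The martingale decomposition follows MW. Smoothness is derived from decay of the characteristic function, as in Giraitis, Koul and Surgailis (1996). Convergence of multilinear forms follows the scheme of Surgailis (1982); see also Bai and Taqqu (2014).

Subsampling of LRD means was studied by Hall, Jing and Lahiri (1998) and by Zhang, Ho, Wendler and Wu (2013). Its self-normalized form, which we adapt, is developed by Bai, Taqqu and Zhang (2016) and Betken and Wendler (2018), whose LRD results concern functions of Gaussian sequences. Here the process is not Gaussian, the summands change with $n$, and terms of different orders compete.

Section 2 lists the assumptions, Section 3 states the results, and Section 4 proves them.

## 2. Definitions and assumptions

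Write $\|\cdot\|$ for the $\mathcal L^2$-norm of a random variable, $\mathcal F_t=\sigma(\xi_s,s\le t)$ and $\mathcal P_t=\mathbb E(\cdot|\mathcal F_t)-\mathbb E(\cdot|\mathcal F_{t-1})$. Let $W=(Z,X)=W_0$. The densities of $W$ and $X$ are $f$ and $f_X$; they are smooth by Lemma 1. With $b=b_n$ and $K_b(u)=b^{-d}K(u/b)$, put
$$\hat f_n(x)=\frac1n\sum_{t=1}^nK_b(x-X_t),\quad \hat g_n(x)=\frac{\sum_{t=1}^nK_b(x-X_t)Y_t}{n\hat f_n(x)},\quad g_n(x)=\frac{\mathbb E K_b(x-X)g(X)}{\mathbb E K_b(x-X)}.$$
Ratios with zero denominator are set to zero. We fix distinct points $x_1,\dots,x_l$, and $x$ denotes any of them.

$\mathcal C_1$: $A_0$ and infinitely many other $A_i$ are invertible. For each $j$, either $a_{j,i}\sim i^{-\beta_j}L_j(i)$ with $1/2<\beta_j<1$ and $L_j>0$ slowly varying, or $a_{j,i}=\mathcal O(1/i)$. In the second case we set $\beta_j=1$.

$\mathcal C_2$: $|\mathbb E e^{iu\cdot\xi_0}|\le C(1+|u|)^{-\delta}$ for some $\delta>0$.

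$\mathcal C_3$: For some $\kappa\ge1$ and $r\ge2\kappa$, we have $\mathbb E|\xi_0|^r<\infty$, and $|G(z,y)|\le C(1+|z|)^\kappa$ for all $z$ and all $y$ near $x$. The functions $g$ and $v(y)=\int G^2(z,y)f(z,y)\,dz$ are continuous at $x$, and $f_X(x)v(x)>0$.

$\mathcal C_4$: $K$ is bounded, vanishes outside the unit ball and has integral 1. Moreover, $nb_n^d\to\infty$ and $b_n=\mathcal O(n^{-\delta'})$ for some $\delta'>0$.

Condition $\mathcal C_2$ does not require an innovation density. It holds if there is a Lipschitz density $f_1$, as in MW, because for $R\ge1$ and large $|u|$,
$$2|\mathbb Ee^{iu\cdot\xi_0}|\le\int|f_1(w+\pi u/|u|^2)-f_1(w)|\,dw\le C(R^D/|u|+R^{-2}).$$
No derivative of $g$ or $G$ is assumed. The two sets of hypotheses are not nested, however. Our growth and moment conditions replace the implicit Taylor bounds of MW, and $\mathcal C_1$ excludes i.i.d. predictors.

Let $\beta=\min_j\beta_j$ and $\bar a_0=1$. For $i\ge1$, let $\bar a_i$ be the largest of $1/i$ and the numbers $i^{-\beta_j}L_j(i)$ with $\beta_j<1$. This sequence is regularly varying with index $-\beta$. Put
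$$\Xi_n=0\ \text{ if } r\beta\ge2,\qquad \Xi_n=n^{1/2}\bar a_n^{\,r/2}\ \text{ if } r\beta<2.$$
In particular, $\Xi_n=0$ whenever $r\ge4$.

For a multi-index $\alpha\in\{0,1,\dots\}^D$, let $\lambda_\alpha=\sum_j\alpha_j(2\beta_j-1)$. The relevant indices form the finite set
$$\mathcal A=\{\alpha\ne0:\lambda_\alpha<1\}.$$
For $\alpha\in\mathcal A$ put $s_{\alpha,n}=n^{-\lambda_\alpha/2}\prod_{j:\alpha_j>0}L_j(n)^{\alpha_j}$.

A *word of type* $\alpha$ is a sequence $\mathbf j=(j_1,\dots,j_k)$, $k=|\alpha|$, in which each $j$ occurs $\alpha_j$ times. Let $B=(B_1,\dots,B_D)$ be a two-sided Brownian motion with covariance $\Gamma$. Summing over words of type $\alpha$, define
$$U_{\alpha,t}=\sum_{\mathbf j}\sum_{t_1<\dots<t_k\le t}\ \prod_{i=1}^ka_{j_i,t-t_i}\xi_{t_i,j_i}$$
and, for $\alpha\in\mathcal A$ and $0\le\tau\le1$,
$$\Lambda_\alpha(\tau)=\sum_{\mathbf j}\int_{u_1<\dots<u_k}\Big\{\int_0^\tau\prod_{i=1}^k(s-u_i)_+^{-\beta_{j_i}}ds\Big\}dB_{j_1}(u_1)\cdots dB_{j_k}(u_k).$$
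If only one coordinate is involved, $\Lambda_\alpha$ is a Hermite process: fractional Brownian motion for $k=1$ and the Rosenblatt process for $k=2$.

Let $B^{(1)},\dots,B^{(l)}$ be standard Brownian motions, independent of each other and of $B$. For a unit vector $\theta=(\theta_0,(\theta_\alpha)_{\alpha\in\mathcal A})$, put
$$S^{(i)}_\theta(\tau)=\theta_0B^{(i)}(\tau)+\sum_{\alpha\in\mathcal A}\theta_\alpha\Lambda_\alpha(\tau),\qquad S_\theta=S_\theta^{(1)}.$$

Finally, define
$$H_{n,x}(z,y)=K_b(x-y)\{g(y)-g_n(x)+G(z,y)\},\qquad M_{n,t}(x)=\mathcal P_tH_{n,x}(W_t),$$
$$c_{\alpha,n}(x)=(-1)^{|\alpha|}\int H_{n,x}(w)\,\partial^\alpha f(w)\,dw,\qquad I_\alpha(y)=(-1)^{|\alpha|}\int G(z,y)\,\partial^\alpha f(z,y)\,dz.$$
For $d=d'=1$, $I_{(1,0)}$ and $I_{(0,1)}$ are the functions $I_1$ and $I_2$ of MW. If $I_\alpha$ is continuous at $x$, then $c_{\alpha,n}(x)\to I_\alpha(x)$.

## 3. Results

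All limit theorems rest on the following representation. Its left side equals $\hat f_n(x)(\hat g_n(x)-g_n(x))$ whenever $\hat f_n(x)\neq0$.

**Proposition 1.** *Under $\mathcal C_1$–$\mathcal C_4$, $\hat f_n(x)\to f_X(x)$ in probability and*
$$\frac1n\sum_{t=1}^nH_{n,x}(W_t)=\frac1n\sum_{t=1}^nM_{n,t}(x)+\sum_{\alpha\in\mathcal A}\frac{c_{\alpha,n}(x)}n\sum_{t=1}^nU_{\alpha,t}+R_n(x),\tag{3}$$
*where $\|R_n(x)\|=o((nb^d)^{-1/2}+\Xi_n)$.*

### 3.1 Limit theorems

Let $K_2=\int K^2$. The sizes of the terms in (3) form the vector
$$\Big(\{K_2v(x)/(nb^d)\}^{1/2},\ \big(c_{\alpha,n}(x)s_{\alpha,n}\big)_{\alpha\in\mathcal A}\Big).\tag{4}$$
Denote its length by $\sigma_n(x)$ and its direction, a unit vector, by $\theta_n(x)$.

**Theorem 1.** *Assume $\mathcal C_1$–$\mathcal C_4$, and assume $\Xi_n=\mathcal O(\sigma_n(x_i))$ for all $i$, which is automatic if $r\ge2/\beta$. Then the Prokhorov distance between the laws of*
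$$\Big(\frac{f_X(x_i)}{\sigma_n(x_i)}\{\hat g_n(x_i)-g_n(x_i)\},\ 1\le i\le l\Big)\quad\text{and}\quad\Big(S^{(i)}_{\theta_n(x_i)}(1),\ 1\le i\le l\Big)$$
*tends to zero. For every unit vector $\theta$, the law of $S_\theta(1)$ has no atoms. It is normal if and only if $\theta_\alpha=0$ whenever $|\alpha|\ge2$.*

Thus $\sigma_n(x)$ is the exact order of $\hat g_n(x)-g_n(x)$. The subsequential limits of the standardized error are exactly the laws of $S_\theta(1)$, with $\theta$ a limit point of $\theta_n(x)$.

When $r\beta<2$, we do not treat the case in which $\sigma_n$ is of smaller order than $\Xi_n$. Other laws should be expected there: Surgailis (2004) found stable limits for partial sums when the tail index of the innovations is below $2/\beta$.

We next center at $g$. Let $\bar\sigma_n$ and $\bar\theta_n$ be the length and direction of (4) with $I_\alpha(x)$ in place of $c_{\alpha,n}(x)$.

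**Theorem 2.** *Assume $\mathcal C_1$–$\mathcal C_4$. For an integer $\nu\ge1$, let $\int u^\iota K(u)\,du=0$ for $1\le|\iota|<\nu$, and let $g$ and $I_\alpha$, $\alpha\in\mathcal A$, be $\nu$ times continuously differentiable near $x$. Suppose that $b_n^\nu+\Xi_n=\mathcal O(\bar\sigma_n)$, and put*
$$\mu_n=\frac{(-b_n)^\nu}{\bar\sigma_n}\sum_{|\iota|=\nu}\frac{\partial^\iota[(g-g(x))f_X](x)}{\iota!}\int u^\iota K(u)\,du.$$
*Then the Prokhorov distance between the laws of $f_X(x)\{\hat g_n(x)-g(x)\}/\bar\sigma_n$ and $S_{\bar\theta_n}(1)+\mu_n$ tends to zero.*

The condition $b_n^\nu=\mathcal O(\bar\sigma_n)$ corresponds to (19) in MW. It holds whatever the memory if $b_n=\mathcal O(n^{-1/(2\nu+d)})$.

### 3.2 Some examples

The first result shows that the family of limits in Theorem 1 cannot be reduced.

**Proposition 2.** *Fix $d$, $d'$, $x$ and $\beta_1,\dots,\beta_D\in(1/2,1]$. Given continuous functions $\tilde I_\alpha$, $\alpha\in\mathcal A$, there is a model satisfying $\mathcal C_1$–$\mathcal C_3$ in which $I_\alpha=\tilde I_\alpha$ near $x$. In this model $g=0$, $G$ is bounded, the $L_j$ are constant and all moments of $\xi_0$ are finite. Moreover, every unit vector $\theta$ with $\theta_0\ge0$ is the limit of $\theta_n(x)$ for some such model and some bandwidth $b_n=n^{-\gamma}$.*

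*Example 1.* Suppose that the $I_\alpha$ with $|\alpha|=1$ are continuous and nonzero at $x$. Then $\Xi_n=\mathcal O(\sigma_n(x))$ for every $r\ge2$, and the terms with $|\alpha|\ge2$ are negligible. Theorem 1 gives the normal limits of Theorem 2 in MW, and also their convolutions at borderline bandwidths. If $G$ grows at most linearly, finite variance suffices.

*Example 2.* Let $d=d'=1$, $\beta_Z=0.8$, $\beta_X=0.6$ and $b_n=n^{-\gamma}$ with $\gamma=1/5$, and let $K$ be a symmetric density. By Proposition 2 we may take $I_{(1,0)}=I_{(0,2)}=1$, $I_{(0,1)}(y)=(y-x)^2$ and $I_\alpha=0$ for the other $\alpha\in\mathcal A$.

In the notation of MW, $(l_1,l_2)=(0,2)$ and $\beta_Z<\beta_X+2\gamma$, but $\beta_Z<2\beta_X-1/2$ fails. Without that restriction, their Theorem 3(a) would give a normal limit at rate $n^{0.3}$. By Theorem 2, $n^{0.2}\{\hat g_n(x)-g(x)\}$ converges instead to a nonzero multiple of the Rosenblatt variable $\Lambda_{(0,2)}(1)$.

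*Example 3.* Let $b_n=n^{-\gamma}$ and $|c_{\alpha,n}(x)|\asymp b_n^{l_\alpha}$. Up to a slowly varying factor, $\sigma_n(x)=n^{-e(\gamma)}$, where
$$e(\gamma)=\min\Big\{\frac{1-\gamma d}2,\ \min_{\alpha\in\mathcal A}\Big(\gamma l_\alpha+\frac{\lambda_\alpha}2\Big)\Big\}.$$
The terms attaining the minimum determine the limit. The $l_\alpha$ can be prescribed freely by Proposition 2, so the smoothing dichotomy may be replaced by several phases.

### 3.3 Confidence intervals

Fix $x$ and an integer $J\ge2$. For a window of observations $h+1,\dots,h+N$, let $\hat g_{h,N}$ be the estimate of $g(x)$ computed from that window with bandwidth $b_N$. Cut the window at the points $h+\lfloor jN/J\rfloor$ into $J$ blocks. Compute the estimate on each block, again with bandwidth $b_N$, and let $V_{h,N}$ be the largest of these $J$ estimates minus the smallest.

Choose $\ell=\ell_n\to\infty$ with $\ell=o(n)$, and put
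$$\hat\Psi_n(u)=\frac1{n-\ell+1}\sum_{h=0}^{n-\ell}\mathbf 1\Big\{\frac{\hat g_{h,\ell}-\hat g_n(x)}{V_{h,\ell}}\le u\Big\},\qquad \hat u_\varrho=\inf\{u:\hat\Psi_n(u)\ge\varrho\}.$$
The windows use $b_\ell$, not $b_n$. This choice reproduces the balance between the terms of (4) and the bias.

**Theorem 3.** *Assume the conditions of Theorem 2. Let $b_n$ be regularly varying with index $-\gamma$, $0<\gamma<1/d$, and suppose that $(\bar\theta_n,\mu_n)$ converges. Then, for $0<\varrho<1$,*
$$\mathbb P\Big(\hat g_n(x)-V_{0,n}\hat u_{1-\varrho/2}\le g(x)\le\hat g_n(x)-V_{0,n}\hat u_{\varrho/2}\Big)\to1-\varrho.$$
*The length of the interval divided by $\bar\sigma_n$ is bounded away from zero and infinity in probability.*

The convergence assumption holds for all parameter values, including borderline ones, if each of $b_n$ and $L_j(n)$ is asymptotic to a sequence of the form $c\,n^a(\log n)^{a'}$. Indeed, the ratio of any two nonzero terms then converges in $[-\infty,\infty]$.

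The interval uses none of $\beta_j$, $L_j$, $I_\alpha$ or $\bar\sigma_n$. It needs no bias correction at the usual bandwidth $cn^{-1/(2\nu+d)}$. The theorem concerns a fixed model, and no uniformity over models is claimed.

## 4. Auxiliary lemmas and proofs

We assume $\mathcal C_1$–$\mathcal C_4$ throughout, and $\epsilon>0$ is arbitrarily small. Put
$$\omega(w)=(1+|w|)^\kappa,\qquad \zeta_i=A_i\xi_{-i},\qquad \tilde W_i=\sum_{j\ge i}\zeta_j.$$
By the Marcinkiewicz-Zygmund inequality, $\mathbb E\omega^2(\sum_{j\in E}\zeta_j)$ is bounded uniformly over index sets $E$.

For $b\le1$, let $\mathcal H_b$ be the class of measurable functions $F$ with
$$|F(z,y)|\le b^{-d}(1+|z|)^\kappa\mathbf 1\{|y-x|\le b\}.$$
For $0\le i\le\infty$ write $F_i(w)=\mathbb EF(w+\sum_{j<i}\zeta_j)$. Then $\mathbb E(F(W)|\mathcal F_{-i})=F_i(\tilde W_i)$ for finite $i$.

*Proof of Proposition 1.* For large $n$, both $H_{n,x}$ and $(z,y)\mapsto K_b(x-y)$ belong to $C\mathcal H_b$, and $\mathbb EH_{n,x}(W)=0$. By Lemma 1, $\partial^\alpha(H_{n,x})_\infty(0)=c_{\alpha,n}(x)$ and $\mathbb E\hat f_n(x)\to f_X(x)$. Both assertions now follow from Lemma 3. ♢

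**Lemma 1.** *(a) The densities $f$ and $f_X$ are infinitely differentiable with bounded derivatives. For every $N$ there are $m$ and $C$ such that, for all $b\le1$, $F\in\mathcal H_b$ and $m\le i\le\infty$, the function $F_i$ is of class $C^N$ and*
$$|\partial^\alpha F_i|\le C\omega,\qquad|\alpha|\le N.$$
*Also, $\partial^\alpha F_\infty(0)=(-1)^{|\alpha|}\int F\,\partial^\alpha f$.*

*(b) Uniformly in $b$ and $F\in\mathcal H_b$, we have $b^d\,\mathbb EF^2(W)\le C$, and $b^d\,\mathbb EF^2(W)\mathbf 1\{|Z|>R\}\to0$ as $R\to\infty$. Uniformly in $F\in\mathcal H_b$, $b^d\|\mathbb E(F(W)|\mathcal F_{-1})\|^2\to0$ as $b\to0$.*

*Proof of Lemma 1.* (a) Each invertible $A_i$ contributes a factor $C(1+|u|)^{-\delta}$ to the characteristic function. Hence, given $N'$, the law $\pi$ of $\sum_{j<m}\zeta_j$ satisfies $|\hat\pi(u)|\le C(1+|u|)^{-N'}$ if $m$ is large or infinite. This proves the first assertion.

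Let $\chi_0$ be a Schwartz function whose Fourier transform has compact support and equals 1 near zero. For $j\ge1$ put
$$\chi_j(w)=2^{jD}\chi_0(2^jw)-2^{(j-1)D}\chi_0(2^{j-1}w).$$
The density of $\pi$ is $\sum_{j\ge0}p_j$, where $p_j=\pi*\chi_j$. For $|\alpha|\le N$,
$$\sup|\partial^\alpha p_j|\le C2^{j(N+D-N')},\qquad\sup_y\int(1+|z|)^{2\kappa}|\partial^\alpha p_j(z,y)|\,dz\le C2^{j(N+d)}.$$
The first bound is Fourier inversion. The second follows by scaling $\chi_j$ and using $\int\omega^2d\pi<\infty$.

Split the following integral at $|z|=2^{j(N+d+1)}$, using the first bound inside and the second outside. For $N'$ large enough,
$$\sup_y\int(1+|z|)^\kappa|\partial^\alpha p_j(z,y)|\,dz\le C2^{-j}.$$
Thus the smooth function $w\mapsto\int F(w')p_j(w'-w)\,dw'$ has derivatives of order at most $N$ bounded by $C2^{-j}\omega(w)$. Summing over $j$ proves the claim for $F_m$ and, with $m=\infty$, the formula for $\partial^\alpha F_\infty(0)$. For $i>m$, use
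$$F_i(w)=\mathbb EF_m\Big(w+\sum_{m\le j<i}\zeta_j\Big),\qquad\omega(w+w')\le\omega(w)\omega(w').$$

(b) Divide the lags into two sets, each containing infinitely many invertible $A_i$. This gives $W=W'+W''$ with independent summands, where $X'$ and $X''$ have bounded densities. The variable $(1+|Z|)^{2\kappa}\mathbf 1\{|Z|>R\}$ is at most
$$C(1+|Z'|)^{2\kappa}\mathbf 1\{|Z'|>R/2\}$$
plus the same expression in $Z''$. Also, $\mathbb P(|X-x|\le b\,|W')\le Cb^d$, and likewise given $W''$. These bounds, with and without the indicators, prove the first two claims.

Let $\eta$ be the $X$-part of $\zeta_0$. It has no atoms by $\mathcal C_2$, so $Q(b)=\sup_y\mathbb P(|\eta-y|\le b)\to0$. By the conditional Cauchy-Schwarz inequality,
$$\{\mathbb E(F(W)|\mathcal F_{-1})\}^2\le Q(b)\,\mathbb E(F^2(W)|\mathcal F_{-1}).$$
This proves the last claim. ♢

**Lemma 2.** *For every $\alpha\ne0$,*
$$\max_{N\le n}\Big\|\sum_{t=1}^NU_{\alpha,t}\Big\|^2=\mathcal O(n^{1+\epsilon}+n^{2-\lambda_\alpha+\epsilon}).$$

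*Proof of Lemma 2.* Put $a_{j,i}=0$ for $i<0$. For a fixed word, the products belonging to different tuples $t_1<\dots<t_k$ are orthogonal. Hence its contribution has squared norm at most
$$C\sum_{t,t'\le n}\prod_{i=1}^k\sum_s|a_{j_i,t-s}a_{j_i,t'-s}|\le C\sum_{t,t'\le n}(1+|t-t'|)^{-\lambda_\alpha+\epsilon}.\qquad ♢$$

The next lemma is the main estimate.

**Lemma 3.** *Uniformly in $F\in\mathcal H_{b_n}$ and $N\le n$,*
$$\Big\|\sum_{t=1}^N\Big\{\mathbb E(F(W_t)|\mathcal F_{t-1})-\mathbb EF(W)-\sum_{\alpha\in\mathcal A}\partial^\alpha F_\infty(0)U_{\alpha,t}\Big\}\Big\|=o\big((n/b^d)^{1/2}+n\Xi_n\big),\tag{5}$$
$$\Big\|\sum_{t=1}^N\{F(W_t)-\mathbb EF(W)\}\Big\|=o(n).\tag{6}$$

*Proof of Lemma 3.* Choose an integer $p$ with $p(\beta-1/2)\ge1$, and take $m$ from Lemma 1(a) for derivatives up to order $p+3$. All constants below are uniform in $F$.

*Step 1: one Taylor expansion.* Let $\psi(u)=|u|^2$ for $|u|\le1$ and $\psi(u)=|u|^\kappa$ otherwise. Put
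$$\psi_i=\|\psi(\zeta_i)\|,\qquad q=\min(r/2,1/\beta)\in[1,2).$$
The variable $\psi(A_i\xi_0)/\bar a_i^q$ tends to zero pointwise, because $q<2$. It is bounded by $C(|\xi_0|^q+|\xi_0|^{\max(q,\kappa)})$, which is square integrable. Hence
$$\psi_i=o(\bar a_i^q).\tag{7}$$

For $|\iota|\le p$ and $i\ge m$, write $\phi_i=\partial^\iota F_i$. Lemma 1(a) gives
$$|\phi_i(w+u)-\phi_i(w)-u\cdot\nabla\phi_i(w)|\le C\omega(w)\psi(u),\tag{8}$$
and the same bound holds for each first derivative of $\phi_i$. Since $\phi_{i+1}(w)=\mathbb E\phi_i(w+\zeta_i)$ and $\mathbb E\zeta_i=0$, it follows that
$$|\phi_{i+1}-\phi_i|+|\nabla\phi_{i+1}-\nabla\phi_i|\le C\psi_i\,\omega.$$
Apply (8) with $w=\tilde W_{i+1}$ and $u=\zeta_i$, which are independent. We obtain
$$\phi_i(\tilde W_i)-\phi_{i+1}(\tilde W_{i+1})=\zeta_i\cdot\nabla\phi_{i+1}(\tilde W_{i+1})+\rho_i(\phi),\qquad\|\rho_i(\phi)\|\le C\psi_i.\tag{9}$$
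The sequence $\phi_i(\tilde W_i)$ is a reverse martingale with $\mathcal L^2$-limit $\phi_\infty(0)$. In particular, $\mathbb E(\rho_i(\phi)|\mathcal F_{-i-1})=0$.

*Step 2: iteration.* Let $U^{(i)}_\alpha$ be the coefficient of $u^\alpha$ in $\prod_{s\ge i}(1+u\cdot\zeta_s)$. Then $U_0^{(i)}=1$ and $U_\alpha^{(0)}=U_{\alpha,0}$. Separating the smallest lag gives, for $\alpha\neq0$,
$$U_\alpha^{(i)}=\sum_{s\ge i}\sum_{j:\alpha_j>0}\zeta_{s,j}U^{(s+1)}_{\alpha-e_j},\tag{10}$$
where $e_j$ is the $j$th unit vector. For $k\ge-1$ define
$$R_i^k(\phi)=\phi_i(\tilde W_i)-\sum_{|\alpha|\le k}\partial^\alpha\phi_\infty(0)U_\alpha^{(i)},$$
the sum being empty for $k=-1$. By (9) and (10), for $k\ge0$ and $|\iota|+k\le p$,
$$R_i^k(\phi)=\sum_{s\ge i}\Big\{\sum_{j=1}^D\zeta_{s,j}R^{k-1}_{s+1}(\partial_j\phi)+\rho_s(\phi)\Big\}.\tag{11}$$
The $s$th summand is the projection of the left side by $\mathcal P_{-s}$, so the summands are orthogonal.

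Put $\bar A_i^2=\sum_{s\ge i}\bar a_s^2$ and $\bar\psi_i^2=\sum_{s\ge i}\psi_s^2$. Starting from $\|R_i^{-1}\|\le C$, induction on $k$ in (11) gives
$$\|R_i^k(\phi)\|\le C(\bar A_i^{k+1}+\bar\psi_i).$$

Let $R_t$ be the summand in (5), with $\mathcal A$ replaced by the larger set $\{1\le|\alpha|\le p\}$. For $i\ge m$, $\mathcal P_{-i}R_0$ is the $i$th summand of (11) with $\phi=F$ and $k=p$. Therefore
$$\|\mathcal P_{-i}R_0\|\le\vartheta_i:=C\{\bar a_i(\bar A_i^p+\bar\psi_i)+\psi_i\}.$$
Karamata's theorem and (7) give $\bar A_i=\mathcal O(i^{1/2}\bar a_i)$ and $\bar\psi_i=o(i^{1/2}\bar a_i^q)$. The index of $\bar a_i\bar A_i^p$ is below $-1$, while $q\beta\le1$ and $i^{1/2}\bar a_i\to0$. Hence $\vartheta_i=o(\bar a_i^q)$.

*Step 3: summation.* Write $R_t=\sum_{i\ge0}\mathcal P_{t-i}R_t$. By Lemma 1, $\|R_t\|=o(b^{-d/2})$. For fixed $i$, the variables $\mathcal P_{t-i}R_t$ are orthogonal in $t$. Thus the lags $i<m$ contribute $o((n/b^d)^{1/2})$ to $\|\sum_tR_t\|$.

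Set $\vartheta_i=0$ for $i<m$. The remaining lags contribute a squared norm of at most
$$\sum_{s\le n}\Big(\sum_{t=1}^n\vartheta_{t-s}\Big)^2\le(2n+1)\Big(\sum_{i\le2n}\vartheta_i\Big)^2+n^2\sum_{i>n}\sup_{j\ge i}\vartheta_j^2.$$
If $r\beta<2$, then $1/2<q\beta<1$, and Karamata's theorem makes this $o(n^3\bar a_n^{2q})=o(n^2\Xi_n^2)$. If $r\beta\ge2$, then $q\beta=1$ and it is $\mathcal O(n^{1+\epsilon})$.

By Lemma 2, the added terms with $\alpha\notin\mathcal A$ also have squared norm $\mathcal O(n^{1+\epsilon})$. Since $n^{1+\epsilon}=o(n/b^d)$ by $\mathcal C_4$, this proves (5).

Finally, the martingale $\sum_{t\le N}\mathcal P_tF(W_t)$ has norm $\mathcal O((n/b^d)^{1/2})$ by Lemma 1(b). Together with (5), Lemma 2 and $\Xi_n\to0$, this gives (6). ♢

For an integer $h\ge0$ and $0\le\tau\le1$, let $\mathbf S_n^h(\tau)$ be the vector with coordinates
$$\Big(\frac{b^d}{nK_2v(x_i)}\Big)^{1/2}\sum_{t=h+1}^{h+\lfloor n\tau\rfloor}M_{n,t}(x_i)\quad(i\le l),\qquad\frac1{ns_{\alpha,n}}\sum_{t=h+1}^{h+\lfloor n\tau\rfloor}U_{\alpha,t}\quad(\alpha\in\mathcal A).$$

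**Lemma 4.** *The finite-dimensional distributions of $\mathbf S_n^0$ converge to those of $((B^{(i)})_{i\le l},(\Lambda_\alpha)_{\alpha\in\mathcal A})$. If $n$ and $h/n$ both tend to infinity, then $\mathbf S_n^0$ and $\mathbf S_n^h$ converge jointly, in the same sense, to two independent copies of this process.*

*Proof of Lemma 4. Step 1: martingales and innovations.* Put $\tilde H_{i,t}=b^{d/2}H_{n,x_i}(W_t)$. By Lemma 1(b),
$$\|\tilde H_{i,t}-b^{d/2}M_{n,t}(x_i)\|\to0.\tag{12}$$
Continuity of $g$ and $v$ gives $\mathbb E\tilde H_{i,t}^2\to K_2v(x_i)$.

For fixed $R$, the function $b^dH^2_{n,x_i}\mathbf 1\{|z|\le R\}$ lies in $C_R\mathcal H_b$, so (6) applies to it. By Lemma 1(b), the part of $\tilde H_{i,t}^2$ with $|Z_t|>R$ has uniformly small mean when $R$ is large. Therefore
$$\frac1n\sum_{t\le n\tau}\tilde H_{i,t}^2\to\tau K_2v(x_i)\ \text{ in probability},\qquad\frac1n\mathbb E\max_{t\le n}\tilde H_{i,t}^2\to0.\tag{13}$$
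For the second relation, note that the truncated part of $\tilde H_{i,t}^2/n$ is at most $C_R/(nb^d)$.

For $i\ne i'$ and large $n$, $\tilde H_{i,t}\tilde H_{i',t}=0$. Moreover,
$$\mathbb E|\tilde H_{i,t}\xi_t|\le\|\tilde H_{i,t}\|\,\big\|\xi_t\mathbf 1\{|X_t-x_i|\le b\}\big\|\to0.\tag{14}$$

Take a finite linear combination of the martingale coordinates of $\mathbf S_n^0$ and $\mathbf S_n^h$ and of sums $n^{-1/2}\sum\xi_{t,j}$ over intervals $(nu,nu']$ and $h+(nu,nu']$. For large $n$, the intervals attached to the two windows are disjoint. The combination is a sum of martingale differences $\Upsilon_{n,t}$, of which $\mathcal O(n)$ are nonzero.

By (12)–(14), stationarity and the law of large numbers for $\xi_t\xi_t^{\mathbf T}$, we have $\mathbb E\max_t\Upsilon_{n,t}^2\to0$, and $\sum_t\Upsilon_{n,t}^2$ converges in probability to a constant. This constant is the variance of the corresponding combination of two independent copies of $(B^{(1)},\dots,B^{(l)},B)$. These two properties imply asymptotic normality with that variance (McLeish (1974), Theorem 2.3). The Cramér-Wold device gives joint convergence.

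*Step 2: multilinear forms.* Fix a word of type $\alpha\in\mathcal A$, and let $E_k=\{u_1<\dots<u_k\}$. For $\Phi\in L^2(E_k)$ put
$$Q_n(\Phi)=n^{-k/2}\sum_{t_1<\dots<t_k}\bar\Phi(t_1,\dots,t_k)\,\xi_{t_1,j_1}\cdots\xi_{t_k,j_k},$$
where $\bar\Phi$ is the average of $\Phi$ over $\prod_i((t_i-1)/n,t_i/n]$. Orthogonality gives $\|Q_n(\Phi)\|\le C\|\Phi\|_{L^2}$.

The contribution of this word to $\mathbf S_n^0(\tau)$ is $Q_n(\Phi_n)$, where
$$\Phi_n(u)=\int_0^{\lfloor n\tau\rfloor/n}\prod_{i=1}^k\frac{a_{j_i,\lceil ns\rceil-\lceil nu_i\rceil}}{n^{-\beta_{j_i}}L_{j_i}(n)}\,ds.$$
The $i$th factor converges almost everywhere to $(s-u_i)_+^{-\beta_{j_i}}$. By Potter's bounds it is dominated by $C\varphi_{j_i}(|s-u_i|)$, where $\varphi_j(w)=\max(w^{-\beta_j-\epsilon},w^{-\beta_j+\epsilon})$. Since $\lambda_\alpha<1$,
$$\int_0^1\!\!\int_0^1\prod_{i=1}^k\int_{\mathbb R}\varphi_{j_i}(|s-u|)\varphi_{j_i}(|s'-u|)\,du\,ds\,ds'\le C\int_0^1\!\!\int_0^1|s-s'|^{-\lambda_\alpha-2k\epsilon}ds\,ds'<\infty.$$
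By dominated convergence, $\Phi_n$ tends in $L^2(E_k)$ to the kernel in the definition of $\Lambda_\alpha(\tau)$.

Approximate that kernel in $L^2$ by a finite linear combination $\Phi'$ of indicators of products of bounded, separated intervals. Up to a term tending to zero in $\mathcal L^2$, $Q_n(\Phi')$ is a polynomial in finitely many of the innovation sums of Step 1. The same polynomial in the increments of $B$ is the iterated integral of $\Phi'$.

The approximation errors, both before and after the limit, are bounded by a constant times the $L^2$-error of the kernel. By stationarity the same holds in the second window. Step 1 and the continuous mapping theorem complete the proof. ♢

**Lemma 5.** *If $\theta$ is a unit vector and $w$ is a step function on $[0,1]$ that is not zero almost everywhere, then $\int w\,dS_\theta$ has no atoms. The variable $S_\theta(1)$ is normal if and only if $\theta_\alpha=0$ whenever $|\alpha|\ge2$.*

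*Proof of Lemma 5.* By $\mathcal C_2$, the smallest eigenvalue $\gamma_0$ of $\Gamma$ is positive. For a word $\mathbf j$ put
$$\Phi_{\mathbf j}(u)=\int w(s)\prod_i(s-u_i)_+^{-\beta_{j_i}}ds.$$
This is nonzero whenever $u\in E_k$ and $u_k$ lies inside the last interval on which $w$ is a nonzero constant. By the Itô isometry and $\Gamma^{\otimes k}\ge\gamma_0^k\,\mathrm{Id}$,
$$\operatorname{Var}\Big(\sum_{\alpha\in\mathcal A,\,|\alpha|=k}\theta_\alpha\int w\,d\Lambda_\alpha\Big)\ge\gamma_0^k\sum_{\alpha\in\mathcal A,\,|\alpha|=k}\theta_\alpha^2\sum_{\mathbf j\text{ of type }\alpha}\int_{E_k}\Phi_{\mathbf j}^2.$$
Integrals of different orders are orthogonal, and $B^{(1)}$ is independent of $B$. Hence $\int w\,dS_\theta$ is not constant. Its highest order is the largest $|\alpha|$ with $\theta_\alpha\ne0$, or 1 if there is no such $\alpha$.

A nonconstant finite sum of multiple Wiener-Itô integrals has a density (Shigekawa (1980)). If its highest order is $k$, its absolute value exceeds $u$ with probability at least $\exp(-Cu^{2/k})$ for large $u$ (Janson (1997), Theorem 6.12). It is therefore not normal when $k\ge2$. ♢

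*Proof of Theorem 1.* Every subsequence has a further subsequence along which all $\theta_n(x_i)$ converge. Divide (3) by $\sigma_n(x_i)$. The remainder tends to zero, and the other terms equal the inner product of $\theta_n(x_i)$ with the relevant coordinates of $\mathbf S_n^0(1)$. By Lemma 4 and the consistency of $\hat f_n$, both vectors in the theorem have the same limit along the subsequence. Lemma 5 gives the remaining assertions. ♢

*Proof of Theorem 2.* Taylor's formula for $(g-g(x))f_X$ gives
$$f_X(x)\{g_n(x)-g(x)\}=\bar\sigma_n\mu_n+o(b^\nu).$$
The contribution of $G$ to $c_{\alpha,n}(x)$ is $(K_b*I_\alpha)(x)=I_\alpha(x)+\mathcal O(b^\nu)$. The contribution of $g-g_n(x)$ is zero if $\alpha$ involves a coordinate of $Z$. Otherwise it is
$$(-1)^{|\alpha|}\big(K_b*[(g-g_n(x))\partial^\alpha f_X]\big)(x)=\mathcal O(b^\nu).$$
Since $s_{\alpha,n}\to0$, replacing $c_{\alpha,n}(x)$ by $I_\alpha(x)$ changes (4) by $o(b^\nu)=o(\bar\sigma_n)$. Thus $\sigma_n(x)\sim\bar\sigma_n$ and $\theta_n(x)-\bar\theta_n\to0$, and Theorem 1 applies. ♢

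*Proof of Proposition 2.* Take $k\ge1$ larger than all $|\alpha|$, $\alpha\in\mathcal A$. Let $\varphi$ denote the standard normal density in the appropriate dimension. Choose distinct points $z_m\in\mathbb R^{d'}$ with sum zero, indexed by $m\in\{-k,\dots,k\}^d$. Let $\xi_0$ have density
$$f_1(z,y)=(2k+1)^{-d}\sum_m\varphi(z-z_m)\varphi(y-m).$$

The functions $z\mapsto\partial^\alpha f_1(z,x)$, $|\alpha|\le k$, are linearly independent. To see this, write $\alpha=(\alpha',\alpha'')$ and suppose that a combination with coefficients $t_\alpha$ vanishes. The functions $\partial^{\alpha'}\varphi(z-z_m)$ are linearly independent, so
$$\sum_{\alpha''}t_{(\alpha',\alpha'')}\partial^{\alpha''}\varphi(x-m)=0\quad\text{for all }\alpha'\text{ and }m.$$
Dividing by $\varphi(x-m)$ gives a combination of Hermite polynomials of degree at most $k$ that vanishes on a grid with $2k+1$ points in each direction. Hence all $t_\alpha$ are zero.

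Let $A_0=\mathrm{Id}$ and $a_{j,i}=c\,i^{-\beta_j}$ for $i\ge1$. Since $f(w)=\mathbb Ef_1(w-\tilde W_1)$, the Gram matrix in $L^2(dz)$ of the functions $\partial^\alpha f(\cdot,y)$, $|\alpha|\le k$, is continuous in $(c,y)$. It is therefore invertible for small $c>0$ and for $y$ in a closed ball around $x$.

For such $y$, let $G(\cdot,y)$ be the combination of these functions for which $I_0(y)=0$, $I_\alpha(y)=\tilde I_\alpha(y)$ for $\alpha\in\mathcal A$, and $I_\alpha(y)=1$ for the other $|\alpha|\le k$. For other $y$ put $G=0$. Then $G$ is bounded and (1) holds, because $I_0=0$. The function $v$ is continuous at $x$. It is positive there, since $f>0$ and $G(\cdot,x)\ne0$.

For the last assertion, let $K\ge0$ and choose $\gamma\in(0,1/d)$ so small that all $\lambda_\alpha$, $\alpha\in\mathcal A$, are below $1-\gamma d$. Put $\lambda=1-\gamma d$ if $\theta_0>0$. Otherwise take $\lambda$ strictly between $\max_{\mathcal A}\lambda_\alpha$ and $1-\gamma d$. Let
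$$\tilde I_\alpha(y)=C_\alpha|y-x|^{(\lambda-\lambda_\alpha)/(2\gamma)}.$$
For large $n$, $c_{\alpha,n}(x)s_{\alpha,n}$ is a fixed positive multiple of $C_\alpha n^{-\lambda/2}$, while $v(x)$ does not depend on the $C_\alpha$. A suitable choice of these constants gives $\theta_n(x)\to\theta$. ♢

*Proof of Theorem 3.* Let $(\bar\theta_n,\mu_n)\to(\theta,\mu)$, and put $\Delta_j=S_\theta(j/J)-S_\theta((j-1)/J)$. Apply (5) and (6) on each block. Lemma 4 and the proof of Theorem 2 then give
$$\frac{f_X(x)}{\bar\sigma_n}\big(\hat g_n(x)-g(x),\,V_{0,n}\big)\Longrightarrow\big(S_\theta(1)+\mu,\,V\big),\qquad V=J\big(\max_j\Delta_j-\min_j\Delta_j\big).\tag{15}$$
By Lemma 5, $V>0$ almost surely. Hence
$$T_n:=\frac{\hat g_n(x)-g(x)}{V_{0,n}}\Longrightarrow T:=\frac{S_\theta(1)+\mu}V.$$
If $T=u$, then $\sum_j\Delta_j-uJ(\Delta_i-\Delta_{i'})=-\mu$ for some $i$ and $i'$. The coefficients on the left sum to $J\ne0$, so this event has probability zero by Lemma 5. Thus the distribution function $\Psi$ of $T$ is continuous.

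Put $T_h^\circ=(\hat g_{h,\ell}-g(x))/V_{h,\ell}$, and let $\phi$ be bounded and Lipschitz. The sequence $(T_h^\circ)$ is stationary in $h$, and $\mathbb E\phi(T_0^\circ)\to\mathbb E\phi(T)$ by (15).

If $h/\ell\to\infty$, the second part of Lemma 4 shows that $(T_0^\circ,T_h^\circ)$ converges to two independent copies of $T$. Applying this along a maximizing sequence of shifts gives
$$\max_{\sqrt{n\ell}\le h\le n}\big|\operatorname{Cov}(\phi(T_0^\circ),\phi(T_h^\circ))\big|\to0.$$
The proportion of pairs of windows at distance less than $\sqrt{n\ell}$ is $\mathcal O(\sqrt{\ell/n})$. Consequently, the average of $\phi(T_h^\circ)$ over $0\le h\le n-\ell$ tends to $\mathbb E\phi(T)$ in $\mathcal L^2$.

The statistic used in $\hat\Psi_n$ differs from $T_h^\circ$ by $(\hat g_n(x)-g(x))/V_{h,\ell}$. The sequence $\bar\sigma_n$ is regularly varying with negative index, so $\bar\sigma_n/\bar\sigma_\ell\to0$ by Potter's bounds. By (15) and stationarity, the difference tends to zero in probability, uniformly in $h$. Therefore $\int\phi\,d\hat\Psi_n\to\mathbb E\phi(T)$ in probability. As $\Psi$ is continuous,
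$$\sup_u|\hat\Psi_n(u)-\Psi(u)|\to0\quad\text{in probability}.$$

It follows that $\Psi(\hat u_a)\to a$ in probability for every $0<a<1$. Also, $\Psi(T_n)$ converges in law to a uniform variable on $[0,1]$. Since $\Psi$ is monotone,
$$\mathbb P(\hat u_{\varrho/2}\le T_n\le\hat u_{1-\varrho/2})\to1-\varrho.$$
On $\{V_{0,n}>0\}$ this is the coverage event.

Finally, the two quantiles are bounded in probability. Their difference is bounded away from zero in probability, because $\Psi$ is uniformly continuous. Together with (15), this proves the assertion about the length. ♢
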